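# On the approximability of minimum labeled spanning trees in graph classes closed under topological minors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the approximability of the minimum labeled spanning tree problem on every class of simple graphs closed under topological minors. The answer depends on one invariant $\beta\in\{1,2,\dots,\infty\}$ of the class. If $\beta=1$, the problem is polynomial. Otherwise it is **APX-complete** already when each color appears at most three times. If $2\le\beta<\infty$, it is $\beta$-approximable, and under the Unique Games Conjecture every smaller constant ratio is NP-hard. When each color appears at most $r$ times, with $r$ large, the best randomized ratio for such a class is $\beta-\Theta(\ln\ln r/\ln r)$, assuming also NP ⊄ BPP. If $\beta=\infty$, a ratio $\ln r-O(\ln\ln r)$ is NP-hard. Every value of $\beta$ occurs among planar graphs of maximum degree three. Lists of at most $\ell$ colors per edge replace $\beta$ by $\ell\beta$ in all these statements.

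**Keywords:** Spanning tree; Approximation threshold; Topological minor; APX-completeness; Unique games.

## 1 Introduction

Let $G$ be a connected simple graph with colored edges. The *Minimum Labeled Spanning Tree* problem ($MinLST$) asks for a smallest set of colors whose edges connect all the vertices. In $MinListLST$, each edge has a list of colors and may be used with any of them. A subscript $r$ means that each color belongs to at most $r$ edges, or lists. We ask how the approximability of these problems depends on the class from which $G$ is drawn.

Chang and Leu [8] proved that $MinLST$ is NP-hard, and Krumke and Wirth [17] gave logarithmic upper and lower bounds on its approximability. Monnot [18] obtained the ratio $(r+1)/2$ for $MinLST_r$ by local search, and proved APX-completeness for $r\ge3$ on bipartite graphs of maximum degree $r$. He also showed that lists do not affect constant-ratio approximability on general graphs, and asked how the complexity depends on the maximum degree. Brüggemann, Monnot and Woeginger [7] then showed that $MinLST_2$ is polynomial and that larger exchanges cannot bring local search below $r/2$. The greedy algorithm has ratio $H_r=1+\frac12+\dots+\frac1r$ [23], which Hassin, Monnot and Segev [14] improved to $H_r-1/6$. Fellows, Guo and Kanj [11] proved parameterized hardness on graphs of small pathwidth. We know of no earlier classification over graph classes.

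We determine how far Monnot's hardness results extend. Call a class $\mathcal G$ of simple graphs *closed* if it contains every simple topological minor of its members and contains arbitrarily large connected graphs. This covers bounded-degree classes and minor-closed classes.

A *$(b,t)$-thick tree* in a connected graph is a partition of the vertices into $t+1$ connected parts, together with a tree on the parts in which any two adjacent parts are joined by at least $b$ edges of the graph. Put
$$\beta(\mathcal G)=\sup\{b:\text{ for every } t,\text{ some connected graph of }\mathcal G\text{ has a }(b,t)\text{-thick tree}\}.$$
For lists of size at most $\ell$ (so $\ell=1$ is $MinLST$) and $b=\ell\beta(\mathcal G)$, we prove that the best ratios are as follows.

| | $r$ unbounded | $r$ fixed and large | $r=3$ |
|---|---|---|---|
| $b=1$ | 1 | 1 | polynomial |
| $2\le b<\infty$ | $b$ | $b-\Theta(\ln\ln r/\ln r)$ | APX-complete |
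| $b=\infty$ | no constant | between $\ln r-O(\ln\ln r)$ and $H_r$ | APX-complete |

The lower bounds assume P ≠ NP. Those of the middle row also use the Unique Games Conjecture (UGC), and the central entry concerns randomized algorithms and assumes NP ⊄ BPP. A proof of UGC has been announced [20], but we keep it as a hypothesis.

Thus the maximum degree does not govern the problem. When finite, the threshold is an integer, and every integer occurs at degree three. Moreover, Monnot's equivalence between $MinLST$ and $MinListLST$ fails on a class with finite $\beta$ by exactly the factor $\ell$.

## 2 Approximation results

We replace an edge whose list has $p$ colors by $p$ parallel edges. An instance is then a connected multigraph $M$ with a coloring $L$, and $opt$ denotes its optimum. For a set $S$ of colors, $M/S$ is obtained by contracting the edges with colors in $S$. Loops are discarded and parallel edges are kept. A *bundle* is the set of all edges between two adjacent vertices.

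A connected multigraph is *$(b,t)$-thin* if it has no $(b+1,t)$-thick tree. This property is preserved by contraction. If $\beta=\beta(\mathcal G)$ is finite, then for some $t$ all connected graphs of $\mathcal G$ are $(\beta,t)$-thin. The multigraphs arising from lists of size at most $\ell$ are then $(\ell\beta,t)$-thin.

To exhibit a $(b,t)$-thick tree, it suffices to give a *forest* with $t$ edges on disjoint connected vertex sets, adjacent sets being joined by at least $b$ edges. Indeed, enlarge the sets to a partition into connected parts, extend the forest to a spanning tree on the parts, and merge parts along the added edges.

Call a bundle *light* if it has at most $b$ edges and *heavy* otherwise. In a $(b,t)$-thin multigraph, a spanning tree therefore meets fewer than $t$ heavy bundles. The second half of the next proof is a crude form of a result of Kleitman and West [16].

**Lemma 2.1** *For all $b,t\ge1$ there is a constant $c$ with the following property. If $H$ is $(b,t)$-thin, has $N$ vertices and has no cut with at most $b$ edges, then $H$ has at most $N-1+c$ bundles.*

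**Proof:** Let $H^\circ$ be the underlying simple graph. By Ramsey's theorem, choose $\lambda\ge3$ such that every graph on $\lambda$ vertices has an independent set of size $t$ or a clique of size $t(b+1)$.

Suppose that a spanning tree of $H^\circ$ has at least $\lambda$ leaves. Deleting any set of its leaves keeps it connected. If $t$ leaves are independent in $H^\circ$, each of them sends at least $b+1$ edges of $H$ to the remaining vertices. If $t(b+1)$ leaves form a clique, split them into $t$ groups of size $b+1$. Each group is connected and sends at least $b+1$ edges to the non-leaves. In both cases we get a $(b+1,t)$-thick tree. So every spanning tree has fewer than $\lambda$ leaves.

Since every forest extends to a spanning tree, all degrees in $H^\circ$ are below $\lambda$. If $\lambda^3$ vertices had degree at least three, we could greedily choose $\lambda$ of them at pairwise distance at least three. Their stars would extend to a spanning tree with more than $\lambda$ leaves. Hence $2|E(H^\circ)|\le 2N+\lambda^4$, and $c=\lambda^4$ works. □

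The following algorithm combines this lemma with the covering rule of Bar-Yehuda and Even [5].

**[CUTS]**

*Input:* A colored $(b,t)$-thin multigraph $M$.
*Output:* A feasible set of colors.

1. Start with $S=\emptyset$. While $M/S$ has a cut with at most $b$ edges, add the colors of that cut to $S$.
2. For every spanning tree $T$ of the simple graph underlying $H=M/S$, and every choice of one edge in each heavy bundle of $T$:
   - let $S'$ consist of the colors of the chosen edges;
   - while some light bundle of $T$ has no color in $S'$, add all its colors to $S'$.
3. Return the smallest set $S\cup S'$ found.

**Theorem 2.2** *For fixed $b$ and $t$, [CUTS] is a polynomial $b$-approximation on $(b,t)$-thin multigraphs.*

**Proof:** By Lemma 2.1, step 2 considers at most $(N+c)^c$ trees, where $N=|V(H)|$. Each has fewer than $t$ heavy bundles. So the running time is polynomial, and every set $S\cup S'$ is feasible.

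Let $O$ be optimal. Each iteration of step 1 adds at most $b$ colors, including a new color of $O$. Hence $|S|\le b|O\cap S|$. The multigraph $H$ has a spanning tree with colors in $O\setminus S$. For the choice in step 2 that agrees with this tree, $S'$ starts inside $O\setminus S$. Each iteration then adds at most $b$ colors, including a new color of $O\setminus S$. Hence $|S'|\le b|O\setminus S|$, and $|S\cup S'|\le b|O|$. □

To gain from a bound on $r$, we use the following consequence of Lemma 2.1.

**Lemma 2.3** *A $(b,t)$-thin multigraph $H$ on $N$ vertices has a family of at least $(N-t)/b$ disjoint nonempty edge sets, each of size at most $b$, such that every connected spanning subgraph misses at most $c$ of them.*

**Proof:** As long as there is a cut with at most $b$ edges, put it in the family and contract its edges. Each step removes at most $b$ vertices, and a connected spanning subgraph meets all these cuts. Let $N'$ vertices remain at the end. Add the light bundles of the final multigraph, of which there are at least $N'-t$. A connected spanning subgraph meets at least $N'-1$ of the at most $N'-1+c$ bundles. The family has at least $(N-N')/b+\max(0,N'-t)\ge(N-t)/b$ members. □

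The next algorithm uses a semidefinite program with local distributions, as in [21], and a rounding in the style of Halperin [13]. The constraints of our problem are cuts of arbitrary size. The point is that Lemma 2.3 lets us treat only small edge sets.

**Theorem 2.4** *Fix $\beta,t,\ell$ with $b=\ell\beta\ge2$. For every sufficiently large fixed $r$, $MinListLST_r$ on simple $(\beta,t)$-thin graphs with lists of size at most $\ell$ has a randomized polynomial algorithm of expected ratio at most $b-\delta$, where $\delta=\frac{\ln\ln r}{100\,b^4\ln r}$.*

**Proof:** Let $G$ have $n$ vertices, let $M$ be the associated multigraph, and put $s=r^3$. If $n\le s$, solve the instance by enumeration. Note that $n\le 2r\cdot opt$.

*Regions.* The graph $G$ has no complete minor of order $1+t(\beta+1)$. We can therefore apply Frederickson's division [12] with the separator theorem of [2]. In polynomial time, it partitions the edges into $O(n/s)$ regions, each touching at most $s$ vertices, so that only $O(n/\sqrt s)$ *boundary* vertices touch several regions.

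View a region $P$ as a set of at most $\ell s^2$ edges of $M$. Let $M_P$ be obtained by contracting all edges outside $P$. It is $(b,t)$-thin and has at most $s$ vertices. Call $A\subseteq L(P)$ *admissible* if the edges with colors in $A$ connect $M_P$.

*Relaxation.* The variables are a vector $y$ and a matrix $Y$ indexed by the colors, and a distribution $\mu_P$ on the admissible sets of each region. We minimize $\sum_i y_i$ subject to $Y-yy^{\mathsf T}\succeq0$ and
$$\Pr_{A\sim\mu_P}[i\in A]=y_i,\qquad \Pr_{A\sim\mu_P}[i,j\in A]=Y_{ij}\qquad(i,j\in L(P)).$$
For fixed $r$ this is a semidefinite program of polynomial size. As usual, we ignore the arbitrarily small error in solving it. Every feasible set $O$ gives admissible sets $O\cap L(P)$, so the value is at most $opt$.

*Rounding.* Draw a centered Gaussian vector $g$ with covariance $Y-yy^{\mathsf T}$, and put $\theta=\sqrt{\ln(1/\delta)/(4b)}$. Call color $i$ *high* if $y_i>1/b+\delta$, and *middle* if $1/b-b\delta\le y_i\le1/b+\delta$. Let $S$ contain the high colors and the middle colors with $g_i<\theta$. Complete $S$ to a feasible set, using fewer additional colors than $M/S$ has vertices.

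For a high color, $1\le(1-\delta)by_i$. For a middle color and large $r$, we have $\operatorname{Var}g_i=y_i(1-y_i)\ge1/(4b)$. Thus $\Pr[g_i\ge\theta]\ge\delta^{1/2+o(1)}\ge(b^2+1)\delta$, and
$$\Pr[i\in S]\le(1-\delta)(1-b^2\delta)\le(1-\delta)by_i.$$
Consequently
$$\mathbb E|S|\le(b-b\delta)\,opt.\tag{2.1}$$

*Small edge sets.* Call $F\subseteq P$ *likely* if $1\le|F|\le b$ and $\Pr_{\mu_P}[A\cap L(F)=\emptyset]\le\delta$. We bound the probability that $S$ contains no color of a likely set $F$. We may assume that $L(F)$ has no high color. Then $X=|A\cap L(F)|$ satisfies $1-\delta\le\mathbb EX\le1+b\delta$. Each $i\in L(F)$ has $y_i\ge1-\delta-(b-1)(1/b+\delta)=1/b-b\delta$, so it is middle. Moreover,
$$\operatorname{Var}X\le\mathbb E(X-1)^2\le\delta+(b-1)\,\mathbb E(X-1)_+\le\delta+(b-1)(b+1)\delta=b^2\delta.$$
The Gaussian $\sum_{i\in L(F)}g_i$ has variance $\operatorname{Var}X$, and it is at least $\theta$ whenever $S\cap L(F)=\emptyset$. This event therefore has probability at most
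$$e^{-\theta^2/(2b^2\delta)}=\delta^{1/(8b^3\delta)}\le r^{-12b}.$$
A region has at most $(\ell s^2)^b$ likely sets. So, with probability at least $1-1/s$, the set $S$ contains a color of each of them.

*Completion.* Suppose this happens in $P$, and apply Lemma 2.3 to $M_P/S$, which has $N_P$ vertices. The sets of the family have no color in $S$, so none is likely. Each is thus missed by $A\sim\mu_P$ with probability more than $\delta$, while every admissible $A$ misses at most $c$ of them. Hence $N_P\le t+bc/\delta$. Since $N_P\le s$ always holds, $\mathbb EN_P\le t+1+bc/\delta$.

A component formed by the colors of $S$ either contains a boundary vertex or is a vertex of some $M_P/S$. The expected number of components is therefore
$$O\!\left(\frac n{\sqrt s}+\frac n{\delta s}\right)=O\!\left(\frac{opt}{\sqrt r}\right),$$
which is at most $\delta\cdot opt$ for large $r$. Adding (2.1) and using $b\ge2$ completes the proof. □

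## 3 Inapproximation results

A closed class need not even be decidable, and the definition of $\beta$ says nothing about the size of the graphs that witness it. We first show that small witnesses can nevertheless be constructed.

**Lemma 3.1** *Let $\mathcal G$ be closed and let $a\le\beta(\mathcal G)$ be a positive integer. Given $m\ge4$, one can construct in time polynomial in $m$ a graph of $\mathcal G$ whose edges are partitioned into sets $D,B_1,\dots,B_m$ such that:*

1. *$|D|\le8am$, and each $B_i$ is a cut with $a$ edges;*
2. *$D$ together with any one edge from each $B_i$ is a spanning tree.*

**Proof:** A *frame of length $m$* is a graph of $\mathcal G$ that is the union of a rooted spanning tree $T$ and disjoint sets $B_1,\dots,B_m$ of $a$ edges. We require that $B_i$ has exactly one edge $e_i$ in $T$, and that all edges of $B_i$ join the same two components of $T-\{e_1,\dots,e_m\}$. With $D=E(T)\setminus\{e_1,\dots,e_m\}$, a frame has all the stated properties except possibly the bound on $|D|$.

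An $(a,m)$-thick tree yields a frame by deleting edges, so frames of every length exist. Deleting $B_i\setminus\{e_i\}$ for some indices $i$ leaves a shorter frame with the same tree $T$.

*Making a frame small.* List the ends of the edges of $B_i$ as $v_{i,1},\dots,v_{i,2a}$, edge by edge and starting with $e_i$. Call a vertex *essential* if it is the lowest common ancestor of two listed vertices, possibly equal. There are fewer than $4am$ essential vertices, and they are closed under taking lowest common ancestors. Hence the paths of $T$ from each essential vertex to its nearest essential proper ancestor are internally disjoint.

Keep only these paths and the sets $B_i$, and shorten to length two every path that is longer. The result is a topological minor. It is simple, because all its edges between essential vertices were present before. It is again a frame, which we call *reduced*, and its tree has fewer than $8am$ edges.

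*Making the construction uniform.* For indices $i_1<i_2<i_3<i_4$, consider the lowest common ancestors of all pairs of vertices $v_{i_p,k}$. The *type* of the quadruple records, for each ordered pair of these ancestors, whether they are equal, whether the first is an ancestor of the second, and whether it is its parent in $T$. There are finitely many types.

By Ramsey's theorem, there are arbitrarily long frames in which all quadruples have the same type. One type occurs for infinitely many lengths, and hence for all lengths $m\ge4$. Fix it as part of the algorithm.

The essential vertices of such a frame are named by $O(a^2m^2)$ pairs of listed vertices. Any two names involve at most four indices, so the fixed type determines the equality, ancestor and parent relations between them. These relations determine the reduced frame, which can therefore be written down in polynomial time. □

Write $vc(\mathcal H)$ for the minimum size of a vertex cover of a hypergraph $\mathcal H$.

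**Corollary 3.2** *Let $\mathcal G$ and $a$ be as above. A hypergraph $\mathcal H$ with $m\ge4$ hyperedges, each of size at most $a\ell$, and maximum degree at most $r$ can be transformed in polynomial time into an instance of $MinListLST_r$ on $\mathcal G$, with lists of size at most $\ell$, such that*
$$vc(\mathcal H)\le opt\le vc(\mathcal H)+\lceil8am/r\rceil.\tag{3.1}$$

**Proof:** Fill each hyperedge up to size $a\ell$ with new vertices of degree one, which does not change $vc$. Use the vertices as colors, and distribute those of the $i$-th hyperedge among the lists of $B_i$. Color $D$ with $\lceil|D|/r\rceil$ further colors. A feasible set meets each cut $B_i$, so it contains a vertex cover. A vertex cover together with the further colors is feasible. □

For $r=3$ the error in (3.1) is too large, and we need more precise witnesses. A *cactus* is a connected graph in which no two cycles share an edge. The *cyclomatic number* of a connected graph is $|E|-|V|+1$.

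**Lemma 3.3** *If the connected graphs of a closed class $\mathcal G$ have unbounded cyclomatic number, then $\mathcal G$ contains $K_{2,s}$ for all $s$, or it contains cacti with arbitrarily many cycles.*

**Proof:** Fix $s$ and take a connected $G\in\mathcal G$ whose cyclomatic number is large in terms of $s$. It suffices to find in $G$ a subdivision of $K_{2,s}$ or a cactus with $s$ cycles. If $G$ has $s$ vertex-disjoint cycles, they can be connected into a cactus.

Otherwise, by the Erdős–Pósa theorem [10], $G-X$ is a forest for some set $X$ of size bounded in terms of $s$. Extend this forest to a spanning tree $T$. Every non-tree edge meets $X$, so some $x\in X$ is incident with at least $s^2$ non-tree edges. Root $T$ at $x$ and mark the neighbors of $x$ in $G$.

Repeatedly choose a deepest vertex $y\ne x$ whose remaining subtree contains at least two marked vertices, and remove that subtree. Each child subtree of $y$ contains at most one marked vertex. If $s$ of them contain one, we have a subdivision of $K_{2,s}$ between $x$ and $y$. Otherwise the step removes at most $s$ marked vertices and provides a cycle through $x$.

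At the end, the only marked vertices left are children of $x$. So there were at least $s$ steps, and their cycles pairwise share only $x$. □

A $(2,t)$-thick tree forces cyclomatic number at least $t$, and both families in Lemma 3.3 have $(2,t)$-thick trees for all $t$. Hence $\beta(\mathcal G)=1$ exactly when the connected graphs of $\mathcal G$ have bounded cyclomatic number.

**Proposition 3.4** *If $\mathcal G$ is closed and $\ell\beta(\mathcal G)\ge2$, then for every $r\ge3$, $MinListLST_r$ on $\mathcal G$ with lists of size at most $\ell$ is **APX-complete**.*

**Proof:** Any spanning tree is an $r$-approximation. For hardness, we reduce from vertex cover in a cubic graph $Q$ with $m$ edges, which is APX-hard [1]. The vertices of $Q$ serve as colors.

If $\ell\ge2$, note that $\mathcal G$ contains all paths or all stars. Take one with $m$ edges and use the edges of $Q$ as lists. Now let $\ell=1$, so that Lemma 3.3 applies.

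Suppose $\mathcal G$ contains every $K_{2,s}$. In $K_{2,m+1}$, give one new color to both edges at one vertex of degree two. At the $i$-th of the other $m$ such vertices, color the two edges by the ends of the $i$-th edge of $Q$.

Otherwise, apply Lemma 3.1 with $a=2$ and length $18m$ to the closed class of graphs in $\mathcal G$ whose components are cacti. We obtain a cactus with at most $18\cdot18m$ edges and exactly $18m$ cycles, one containing each $B_i$. Keep the $m$ shortest cycles, which have at most $18m$ edges in total. Delete one edge from each other cycle, creating at least $17m$ bridges.

Color the pair $B_i$ of the $i$-th kept cycle by the ends of the $i$-th edge of $Q$. Give each bridge its own new color. At most $16m$ edges remain uncolored, and we give them the colors of distinct bridges.

In each construction every color appears at most three times. The feasible sets are exactly those consisting of a vertex cover of $Q$ and all the new colors, of which there are $O(m)$. Since $m\le3\,vc(Q)$, this is an L-reduction. □

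To match Theorem 2.4, we need hard sparse hypergraphs. For $b=2$, a sharper form of the next lemma is due to Austrin, Khot and Safra [3]. We prove what we need for all $b$ by standard means, combining their sampling step with a test in the style of Bansal and Khot [4].

**Lemma 3.5** *Assume UGC. Let $b,q\ge2$ be integers and $\delta=1/(bq+1)$. There are $d=\exp(O(b\delta^{-1}\ln\delta^{-1}))$ and a randomized polynomial reduction from SAT to hypergraphs with $N$ vertices and $dN$ hyperedges of size at most $b$ such that, with probability at least $2/3$:*

- *a satisfiable formula gives $vc\le(1/b+2\delta)N$;*
- *an unsatisfiable formula gives $vc\ge(1-2\delta)N$.*

**Proof:** Put $\eta=\delta^{4/\delta}/3$ and $d=\lceil4/(\delta\eta^b)\rceil$. Take a biregular unique game with sides $U,V$, labels $[R]$ and constraints $\sigma(v)=\pi_{uv}(\sigma(u))$. By UGC, it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$. We take $\zeta$ sufficiently small in terms of $b$ and $q$.

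*Construction.* Let $\Omega=(\mathbb Z_b\times[q])\cup\{*\}$. Given $z\in\mathbb Z_b^R$, a *noisy copy* $x\in\Omega^R$ of $z$ has independent coordinates: $x_i=*$ with probability $\delta$, and otherwise $x_i$ is uniform in $\{z_i\}\times[q]$. If $z$ is uniform, then so is $x$. Define $x^{uv}$ by $(x^{uv})_{\pi_{uv}(i)}=x_i$.

The vertex set is $V\times\Omega^R$. To draw a hyperedge, choose $u\in U$ and $z$ uniformly. Independently for each $j\in\mathbb Z_b$, choose a neighbor $v$ of $u$ and a noisy copy $x$ of $z+j\mathbf 1$, and include $(v,x^{uv})$. Draw $dN$ hyperedges independently.

*Completeness.* Given a labeling $\sigma$ of value at least $1-\zeta$, take all $(v,x)$ with $x_{\sigma(v)}\in(\{0\}\times[q])\cup\{*\}$. This set has density at most $1/b+\delta$. If the $b$ constraints used by a hyperedge are satisfied, the set contains its vertex of index $j=-z_{\sigma(u)}$. So it misses at most $b\zeta dN$ hyperedges in expectation. For $\zeta\le\delta/(3bd)$, with probability at least $2/3$ it can be completed by at most $\delta N$ vertices.

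*Analytic tools.* For uniform $z$ and a noisy copy $x$, each pair $(z_i,x_i)$ has maximal correlation $\rho=\sqrt{1-\delta}\le1-\delta/2$. Mossel's theorem [19, Theorem 1.14 and Proposition 1.15] gives $\tau>0$, independent of $R$, with the following property. If $f,h$ take values in $[0,1]$ and all influences of $f$ are at most $\tau$, then
$$\mathbb E[h(z)f(x)]\ge\underline\Gamma_\rho(\mathbb Eh,\mathbb Ef)-\eta.$$
Here $\underline\Gamma_\rho(\mu,\nu)$ is the probability that two $\rho$-correlated standard Gaussians lie in opposite half-lines of measures $\mu$ and $\nu$. By reverse hypercontractivity [6], it is at least $(\mu\nu)^{1/(1-\rho)}$. Hence
$$\mathbb Eh,\ \mathbb Ef\ge\delta\quad\Longrightarrow\quad\mathbb E[h(z)f(x)]\ge2\eta.\tag{3.2}$$

Write $Kf(z)=\mathbb E[f(x)\mid z]$. Let $\tilde f$ be the average of $f$ when each coordinate is resampled with probability $\gamma=\eta(1-\rho)$. For $f$ with values in $[0,1]$, the Efron–Stein decomposition (see [19, Section 2]) gives
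$$\|Kf-K\tilde f\|_2\le\sup_k\rho^k\bigl(1-(1-\gamma)^k\bigr)\le\eta,\qquad\sum_i\operatorname{Inf}_i(\tilde f)\le1/\gamma.\tag{3.3}$$

*Soundness.* Suppose the value is at most $\zeta$, and fix a vertex set $I$ of density at least $2\delta$. Let $f_v(x)$ indicate that $(v,x)\in I$, and put $f_u(x)=\mathbb E_{v\sim u}f_v(x^{uv})$. At least a $\delta$ fraction of the vertices $u$ have $\mathbb Ef_u\ge\delta$.

Call $u$ *influential* if $\operatorname{Inf}_i(\tilde f_u)>\tau$ for some $i$. By convexity, at least a $\tau/2$ fraction of its neighbors $v$ then have $\operatorname{Inf}_{\pi_{uv}(i)}(\tilde f_v)\ge\tau/2$. By (3.3), each $v$ has at most $2/(\gamma\tau)$ coordinates of influence at least $\tau/2$. Label $u$ by $i$, and label each $v$ by a random such coordinate. In expectation, this satisfies at least a $\gamma\tau^2/4$ fraction of the constraints at $u$. For $\zeta<\delta\gamma\tau^2/8$, the influential vertices thus form at most a $\delta/2$ fraction of $U$.

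Consider a non-influential $u$ with $\mathbb Ef_u\ge\delta$, and let $Z=\{z:Kf_u(z)<\eta\}$. If $\Pr[Z]\ge\delta$, then (3.2) and (3.3) give $\mathbb E[1_Z\,Kf_u]\ge\eta$, contradicting the definition of $Z$. So $\Pr[Z]<\delta\le1/(2b)$, and with probability at least $1/2$ none of the $b$ points $z+j\mathbf 1$ lies in $Z$. A random hyperedge therefore lies inside $I$ with probability
$$\mathbb E_{u,z}\prod_{j\in\mathbb Z_b}Kf_u(z+j\mathbf 1)\ \ge\ \frac\delta2\cdot\frac12\cdot\eta^b\ \ge\ \frac1d.$$
Thus $I$ contains no sampled hyperedge with probability at most $e^{-N}$. A union bound over the at most $2^N$ sets $I$ finishes the proof. □

**Proposition 3.6** *Assume UGC. Let $\mathcal G$ be closed, let lists have size at most $\ell$, and suppose $2\le b=\ell\beta(\mathcal G)<\infty$. Then $MinListLST$ on $\mathcal G$ is NP-hard to approximate within $b-\varepsilon$, for every $\varepsilon>0$. Moreover, unless NP ⊆ BPP, there is a constant $C=C(b)$ such that, for all large $r$, no randomized polynomial algorithm for $MinListLST_r$ on $\mathcal G$ has ratio $b-C\ln\ln r/\ln r$.*

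**Proof:** Under UGC, vertex cover in $b$-uniform hypergraphs is NP-hard to approximate within $b-\varepsilon$ [15]. Apply Corollary 3.2 with $a=\beta(\mathcal G)$ and $r\ge8am$. The error in (3.1) is at most one, which is negligible after taking disjoint copies of the hypergraph.

For fixed $r$, apply Lemma 3.5 with the largest $q$ such that $d\le\sqrt r$. Then $\delta=\Theta(\ln\ln r/\ln r)$. Delete the vertices of degree greater than $r$ together with their hyperedges. There are at most $bN/\sqrt r$ such vertices, so $vc$ decreases by at most this amount. The error in (3.1) is at most $8bN/\sqrt r+1$.

For large $r$ and $N$, the two cases therefore give $opt\le(1/b+3\delta)N$ and $opt\ge(1-3\delta)N$. Their ratio is $b-O(\delta)$, with a constant depending only on $b$. □

**Proposition 3.7** *If $\mathcal G$ is closed and $\beta(\mathcal G)=\infty$, then for all large $r$ it is NP-hard to approximate $MinLST_r$ on $\mathcal G$ within $\ln r-O(\ln\ln r)$.*

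**Proof:** We use Trevisan's theorem [22] with the bound on frequencies noted in [9, Section 2.1]. In hypergraph terms, there is a constant $C$ such that, for large $B$, vertex cover is NP-hard to approximate within $\ln B-C\ln\ln B$ when degrees are at most $B$ and hyperedges have size at most $a=\lfloor(\ln B)^C\rfloor$.

Take $B=\lfloor r/(\ln r)^{C+2}\rfloor$ and apply Corollary 3.2 with $\ell=1$. Since $m\le B\cdot vc$, the error in (3.1) is at most $8\,vc/(\ln r)^2+1$. After taking disjoint copies, it is at most $vc/\ln r$. The ratio that remains is $\ln r-O(\ln\ln r)$. □

Theorems 2.2 and 2.4, Propositions 3.4, 3.6 and 3.7, and the upper bound of [14] together give the classification.

**Theorem 3.8** *Let $\mathcal G$ be closed, let lists have size at most $\ell$, and put $b=\ell\beta(\mathcal G)$. On $\mathcal G$, the following statements hold.*

1. *If $b=1$, then $MinListLST$ is polynomial. If $b\ge2$, then $MinListLST_r$ is **APX-complete** for every $r\ge3$.*
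2. *If $2\le b<\infty$, then $MinListLST$ is $b$-approximable. Under UGC, every smaller constant ratio is NP-hard.*
3. *If $2\le b<\infty$, then under UGC and NP ⊄ BPP, the best randomized ratio for $MinListLST_r$ is $b-\Theta(\ln\ln r/\ln r)$ as $r\to\infty$.*
4. *If $b=\infty$, then unless P = NP, the best ratio for $MinListLST_r$ lies between $\ln r-O(\ln\ln r)$ and $H_r$. In particular, $MinListLST$ is not in **APX**.*

Three examples show the range of the theorem.

- **Maximum degree three.** Cut a long ladder into $t$ segments of $a$ rungs. The two sides of each segment are joined by $a$ edges, which gives an $(a,t)$-thick tree. So $\beta=\infty$ already for outerplanar graphs of maximum degree three, and Monnot's question whether bounded degree gives membership in APX has a negative answer unless P = NP.
- **Every finite value.** Take the planar graphs of maximum degree three whose blocks have cyclomatic number at most $k-1$. Each edge of a thick tree determines a cut with two connected sides. Such a cut lies in one block, so it has at most $k$ edges. Ladders with $k$ rungs, chained by bridges, attain this bound. Hence $\beta=k$.
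- **Bounded vertex cover.** Graphs with a vertex cover of size at most $k$ have $\beta=k$. The graphs $K_{k,n}$ give the lower bound. Conversely, a connected part that avoids the cover is a single vertex of degree at most $k$, so a $(k+1,t)$-thick tree with $t\ge1$ has at most $k$ parts. Thus $\beta$ can be finite even when minimal cuts are arbitrarily large.

## 4 Conclusion

On classes closed under topological minors, thick trees determine the approximability of labeled spanning trees, with or without lists. Two quantitative questions remain. When $\beta$ is finite, we do not know the leading constant of the term $\ln\ln r/\ln r$, nor whether it depends on more than $\ell\beta$. Also, the exponent in the running time of [CUTS] depends on $t$, and it is open whether the same ratio can be reached with an exponent independent of $t$.
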